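# On the Worst Number of Predictor Variables for the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best possible predictive performance of the Lasso is known to deteriorate as superfluous predictors are added to an orthonormal design. We ask whether deterioration continues indefinitely when the superfluous predictors are independent standard normal variables, so that their number is not limited by the sample size. We prove that it reverses. For every sample size $n\ge3$, every nonzero mean and every set of true predictors, the expected in-sample loss of the optimally tuned Lasso is largest at a finite number of predictors $p$. As $p\to\infty$ it approaches, from above and at the exact rate $1/\log p$, the loss of the best linear shrinkage of the response. For large samples and sparse Gaussian models we obtain the entire deterioration curve in closed form. For a fixed coefficient vector, the worst number of predictors satisfies $\log(p/n)\sim n\rho^2/2$, where $\rho$ is the largest absolute correlation between a predictor and the response. When the signal is spread over many predictors, a rise and a fall of constant size already occur with $p$ proportional to $n$.

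**Keywords:** Lasso, optimal tuning, high-dimensional data, linear shrinkage, Gaussian polytopes.

## 1. Introduction

Given an $n\times1$ response $y$ and an $n\times p$ matrix of predictors $X$, the Lasso (Tibshirani, 1996) chooses $\hat\beta_\lambda$ to minimize
$$
\tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1 .
$$
Suppose that $y=\mu+\varepsilon$ with $\varepsilon\sim N(0,\sigma^2I_n)$. The accuracy of the fit $\hat\mu_\lambda=X\hat\beta_\lambda$ is commonly measured by
$$
L_p(\lambda)=\frac{\|\mu-\hat\mu_\lambda\|^2}{n}. \tag{1.1}
$$
If $\mu$ is a combination of $p_0$ predictors and the design is well conditioned, oracle inequalities bound this loss, at a suitable $\lambda$, by a multiple of $\sigma^2p_0\log(p)/n$ (Bickel, Ritov and Tsybakov, 2009).

Flynn, Hurvich and Simonoff (2017) pointed out that an upper bound need not describe how performance changes with $p$. They studied the optimal loss
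$$
L_p^*=L_p(\lambda_p^*)=\min_{\lambda\ge0}L_p(\lambda),
$$
which no tuning rule can improve. For orthonormal predictors, a superfluous variable never lowers $L_p^*$, and they proved that it raises $L_p^*$ with positive probability. Orthonormality requires $p\le n$. To go further they simulated independent normal predictors, and found deterioration that became less regular once $p>n$. Their results have since been cited for the view that noise variables can only harm prediction in a sparse model (Bratsberg, Thoresen and Goeman, 2025).

This leaves open what happens if one keeps adding superfluous predictors. Does the optimal loss keep growing, or is there a worst number of predictors?

We show that there is a worst number. A large collection of noise predictors eventually displaces the true ones. It also becomes able to reproduce any multiple of $y$, so the Lasso turns into a linear shrinkage estimator of the kind studied by James and Stein (1961). The loss is greatest when there are enough noise predictors to displace the true ones but too few to carry out this shrinkage accurately.

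Several lines of work are related. Bellec (2018) gave lower bounds for the Lasso that allow data-dependent tuning, and Verzelen (2012) determined minimax orders when $p_0\log(p/p_0)$ exceeds $n$. When $p/n$ converges, the loss under a Gaussian design is characterized by fixed-point equations (Bayati and Montanari, 2012; Miolane and Montanari, 2021). Kobak, Lomond and Sanchez (2020) showed that random predictors act as a ridge penalty in minimum $\ell_2$-norm regression. Nakkiran et al. (2021) proved that optimal tuning makes the test risk of ridge regression monotone in certain isotropic models.

The closest results concern the out-of-sample error of the interpolating limit $\lambda\downarrow0$. Li and Wei (2021) proved that this error can rise and fall repeatedly as $p/n$ increases. Wang, Donhauser and Yang (2022) showed that it is asymptotic to $\sigma^2/\log(p/n)$ for sufficiently sparse signals when $n\log^2n\lesssim p\le\exp(cn^{1/5})$; see also Su, Li and Liu (2026). Our factor $1/\log(p/n)$ has the same origin, and in large samples we use the same Gaussian comparison theorem as Wang, Donhauser and Yang. Our results concern the best point on the whole realized path, place no upper limit on $p$, and include fixed $n$. To our knowledge, neither the reversal under optimal tuning nor its location has been identified before.

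Section 2 establishes the reversal at every sample size $n\ge3$. Section 3 gives the deterioration curve and the worst number of predictors in large samples. Section 4 discusses the scope of the results. The proofs are in the appendices.

## 2. Theoretical Results

Fix $n$, $\sigma>0$, a vector $\mu\ne0$, and any $n\times p_0$ matrix $X_0$ of true predictors. Let
$$
X=[X_0,G],\qquad G=(g_1,\ldots,g_m),\qquad m=p-p_0,
$$
where $g_1,g_2,\ldots$ are independent $N(0,I_n)$ vectors, independent of $\varepsilon$. There is no intercept, and expectations are over both $\varepsilon$ and $G$. The results of this section do not even require $\mu$ to lie in the span of $X_0$.

The benchmark is the loss of the best linear shrinkage of the response,
$$
L_\infty=\min_{0\le c\le1}\frac{\|\mu-cy\|^2}{n}.
$$
We write $c^*$ for the minimizer.

**Theorem 2.1.** *As $p\to\infty$, $L_p^*\to L_\infty$ almost surely and in mean.*

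Thus deterioration is bounded, and its limit does not involve the true predictors. The next theorem determines the side from which the limit is approached. For $0\le c\le1$, define the polynomials
$$
Q(c)=2\sum_{i=0}^{n-2}\int_0^1t(1-ct)^i\,dt,\qquad
\psi_n(c)=\frac{c(1-c)}{2(n-1)}\Big\{(n-2)Q(c)+\big(\tfrac12-c\big)Q'(c)\Big\}.
$$

**Theorem 2.2.** *For every $n\ge2$,*
$$
\lim_{p\to\infty}(\log p)\,\big(EL_p^*-EL_\infty\big)=E\big[L_\infty\,\psi_n(c^*)\big]. \tag{2.1}
$$
*The limit is zero for $n=2$ and strictly positive for every $n\ge3$.*

For example, $\psi_3(c)=5c(1-c)/12$. When $n\ge3$, the sequence $EL_p^*$ eventually exceeds its own limit, so it attains its maximum at a finite $p$. Moreover, for any $\eta>0$ and all sufficiently large $p$,
$$
EL_{p'}^*<EL_p^*\qquad\text{for every }p'\ge p^{1+\eta}.
$$
Adding predictors that are pure noise then improves the best-case performance.

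The sign in (2.1) is the outcome of two competing effects. For large $p$, the Lasso path is the segment from $0$ to $y$ plus a random perturbation of size $(\log p)^{-1/2}$. At a fixed amount of shrinkage, this perturbation increases the expected loss. However, the optimal selector can choose a point where the path happens to bend toward $\mu$, which decreases the loss. Both effects are of order $1/\log p$. They cancel at this order when $n=2$, and the first is larger when $n\ge3$.

The proof also describes the selected model.

**Theorem 2.3.** *Let $n\ge2$, and condition on any $y$ for which $0<c^*<1$. As $p\to\infty$, the probability that the optimally tuned Lasso selects a true predictor tends to zero. The number of selected predictors converges in distribution to $1+\mathrm{Binomial}(n-1,c^*)$.*

## 3. Independent Predictors in Large Samples

To locate the worst number of predictors, we adopt the independent predictors model used in the simulations of Flynn, Hurvich and Simonoff (2017). All entries of $X=[X_0,G]$ are independent standard normal variables, $\mu=X_0\beta_0$, and expectations now also average over $X_0$.

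Let $n\to\infty$ with $\sigma>0$ and $\|\beta_0\|>0$ fixed. Both $p_0$ and the individual coefficients $|\beta_1|\ge\cdots\ge|\beta_{p_0}|$ may depend on $n$. Put
$$
\tau^2=\|\beta_0\|^2+\sigma^2,\qquad R^2=\frac{\|\beta_0\|^2}{\tau^2},\qquad \rho=\frac{|\beta_1|}{\tau},\qquad T_k=\sum_{j>k}\beta_j^2 .
$$
By the law of large numbers, $L_\infty\to\sigma^2R^2$ in mean.

**Theorem 3.1.** *Suppose that $p_0=o(n)$, and define*
$$
\ell(\alpha)=\sigma^2\min_{0\le k\le p_0}\frac{T_k+2k\sigma^2\alpha}{T_k+\sigma^2}. \tag{3.1}
$$
*Then, with $\log_+=\max(\log,0)$,*
$$
\sup_{p\ge p_0}E\left|L_p^*-\ell\left(\frac{\log_+(p/n)}{n}\right)\right|\to0 .
$$

The curve $\ell$ is nondecreasing, concave and piecewise linear. Its first piece gives $2\sigma^2p_0\log(p/n)/n$, which has the form of the oracle inequalities. Each corner corresponds to the loss of a true predictor, or of several with equal absolute coefficients. The curve reaches the plateau $\sigma^2R^2$ at $\alpha=\rho^2/2$.

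The proof identifies the whole path when $p/n\to\infty$. To first order, the path follows the Lasso on the true predictors until it reaches a square-root Lasso fit (Belloni, Chernozhukov and Wang, 2011; Sun and Zhang, 2012). From there it runs in a straight line to $y$.

The reversal takes place on the plateau and appears at the next order.

**Theorem 3.2.** *Suppose that $p_0\le n$, $p/n\to\infty$, and*
$$
\limsup_{n\to\infty}\frac{n\rho^2}{2\log(p/n)}<1. \tag{3.2}
$$
*Then*
$$
\log(p/n)\,E\big(L_p^*-L_\infty\big)\to\sigma^2R^2(1-R^2).
$$
*If also $\log p=o(n)$, then $\log(p/n)(L_p^*-L_\infty)$ converges in probability to the same limit.*

In particular, suppose that $p$ and $p'$ both satisfy all of these conditions and $\log(p'/n)\ge(1+\eta)\log(p/n)$ for a fixed $\eta>0$. Then the probability of deterioration from $p$ to $p'$ tends to zero.

Together, the two theorems locate the maximum.

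**Corollary 3.3.** *Suppose that $p_0=o(n)$ and that the coefficients of largest absolute value have a sum of squares bounded away from zero. This holds if $\beta_0$ is fixed, or if its entries have equal absolute values. Then every maximizer $p^\dagger$ of $EL_p^*$ satisfies*
$$
\log(p^\dagger/n)\sim\frac{n\rho^2}{2}.
$$

For a fixed coefficient vector, $p^\dagger$ is exponentially large. When the signal is spread over many predictors, the reversal occurs much earlier and its size does not vanish with $n$.

**Corollary 3.4.** *Suppose that $p_0\le n$ and $\rho=O(n^{-1/2})$. Then*
$$
\lim_{\gamma\to\infty}\limsup_{n\to\infty}\Big|(\log\gamma)\big(EL^*_{\lfloor\gamma n\rfloor}-\sigma^2R^2\big)-\sigma^2R^2(1-R^2)\Big|=0.
$$
*If also $\limsup p_0/n<R^2$, there are constants $1<\gamma_1<\gamma_2$ and $\delta>0$ such that, for all large $n$,*
$$
EL^*_{\lfloor\gamma_1n\rfloor}\ge\max\big(EL^*_{p_0},\,EL^*_{\lfloor\gamma_2n\rfloor}\big)+\delta .
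$$

**Example.** Flynn, Hurvich and Simonoff (2017) used $\beta_0=(6,5,4,3,2,1)^T$, with $\sigma^2=9$ and $\sigma^2=625$ as their high and low signal-to-noise settings. Table 1 gives the corners of the limiting curves. The last column gives the plateau and, by Corollary 3.3, the limit of $\log(p^\dagger)/n$. In the high signal-to-noise setting the plateau is $8.19$, whereas the null model has limiting loss $91$. The Lasso achieves this reduction using noise predictors alone.

*Table 1. Corners of the curve (3.1), computed from the formula.*

| Coefficient lost | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\alpha$, for $\sigma^2=9$ | 0.0333 | 0.0667 | 0.0900 | 0.1127 | 0.1404 | 0.1800 |
| $\ell(\alpha)$, for $\sigma^2=9$ | 3.60 | 6.30 | 7.38 | 7.86 | 8.09 | 8.19 |
| $\alpha$, for $\sigma^2=625$ | 0.0008 | 0.0031 | 0.0068 | 0.0116 | 0.0177 | 0.0251 |
| $\ell(\alpha)$, for $\sigma^2=625$ | 5.94 | 20.32 | 38.48 | 56.40 | 70.92 | 79.43 |

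## 4. Discussion

Independent noise predictors do not make the optimally tuned Lasso worse indefinitely. Its expected loss overshoots that of linear shrinkage and then returns to it. Since $\lambda$ is chosen optimally for every realization, the peak cannot be attributed to poor tuning.

The reversal concerns the in-sample loss (1.1), which is the loss in the oracle inequalities. Noise predictors carry no information about responses at new predictor values, and we claim no reversal for that problem. Indeed, Theorem 2.3 shows that a large gain over the null model in (1.1) is compatible with selecting no true predictor.

Software often rescales the columns to length $\sqrt n$. In the model of Section 3, apply Lemma A.1(a) below with $\eta=\max_j|\,\|x_j\|/\sqrt n-1|$. It shows that rescaling changes $L_p^*$ by $O\{(\log(2p)/n)^{1/4}\}$ in mean when $\log p\le n$. Hence Theorem 3.1 holds for rescaled columns when $\log p=o(n)$, Theorem 3.2 holds when $\log p=o(n^{1/5})$, and Corollary 3.4 holds as stated. Theorem 2.2 and Corollary 3.3 are proved only for unscaled columns.

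We have not shown that $EL_p^*$ is unimodal, or that every single added predictor helps once $p$ is large. It would also be interesting to determine the second-order behavior in the window $\log(p/n)\sim n\rho^2/2$, where the last true predictor leaves the model.

## Appendix A: Technical Results

Throughout the appendices, $C$ and $\delta$ denote positive constants that do not depend on $n$ or $p$ and may change from line to line. Let $d=n-1$, let $\phi_d$ be the standard normal density on $\mathbb R^d$, and let $\bar\Phi=1-\Phi$.

For $m>n$, define $b>0$ by $2m\bar\Phi(b)=n$. Then $b^2\sim2\log(m/n)$ as $m/n\to\infty$. Put $\nu(x)=2m\bar\Phi(b+x/b)$. Mills' ratio gives $\nu(x)/n\to e^{-x}$ locally uniformly as $b\to\infty$. Shifting the normal density gives
$$
\nu(x)\le ne^{-x}\quad(x\ge0),\qquad \nu(-x)\ge ne^{x/2}\quad(0\le x\le b^2). \tag{A.1}
$$

We use three standard consequences of the Lasso optimality conditions for $\lambda>0$ (see, e.g., Tibshirani, 2013):

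- The residual $r_\lambda=y-\hat\mu_\lambda$ is the projection of $y$ onto $\{r:\|X^Tr\|_\infty\le\lambda\}$.
- It satisfies $\langle\hat\mu_\lambda,r_\lambda\rangle=\lambda\|\hat\beta_\lambda\|_1$.
- The vector $\hat\beta_\lambda$ has the smallest $\ell_1$ norm among all representations of $\hat\mu_\lambda$.

Statements about fitted values extend to $\lambda=0$ by continuity.

### A.1 Preliminary bounds

**Lemma A.1.** *Let $r$ and $\tilde r$ be the projections of $y$ onto closed convex sets $\mathcal C$ and $\tilde{\mathcal C}$ containing $0$, and let $0\le\eta\le1$.*

*(a) If $(1-\eta)\mathcal C\subset\tilde{\mathcal C}$ and $(1-\eta)\tilde{\mathcal C}\subset\mathcal C$, then $\|r-\tilde r\|^2\le2\eta\|y\|^2$.*

*(b) If $r$ is the Lasso residual at $\lambda$ and $(1-\eta)r\in\tilde{\mathcal C}$, then, with operations applied coordinatewise,*
$$
\|r-\tilde r\|^2\le2\eta\|y\|^2+\|\hat\beta_\lambda\|\,\big\|\big((1-\eta)|X^T\tilde r|-\lambda\big)_+\big\| .
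$$

*(c) If $q_\lambda$ is the projection of $y$ onto $\lambda\mathcal C$, then $\|q_\lambda\|/\lambda$ is nonincreasing, and $\|q_s-q_\lambda\|\le|s-\lambda|\,\|q_\lambda\|/\lambda$ for $s,\lambda>0$.*

*Proof.* The vectors $r$, $\tilde r$, $y-r$ and $y-\tilde r$ have norm at most $\|y\|$. Therefore
$$
\|r-\tilde r\|^2\le\langle y-r,(1-\eta)\tilde r-r\rangle+\langle y-\tilde r,(1-\eta)r-\tilde r\rangle+2\eta\|y\|^2 .
$$
In (a), both inner products are nonpositive. In (b), the second is nonpositive and the first equals $(1-\eta)\langle\hat\beta_\lambda,X^T\tilde r\rangle-\lambda\|\hat\beta_\lambda\|_1$. The Cauchy–Schwarz inequality gives the claim.

For (c), put $z_\lambda=q_\lambda/\lambda$. Adding the two projection inequalities gives $\langle q_s-q_\lambda,z_s-z_\lambda\rangle\le0$. This implies $(s\|z_s\|-\lambda\|z_\lambda\|)(\|z_s\|-\|z_\lambda\|)\le0$, which proves monotonicity. The bound follows by taking the inner product of $q_s-q_\lambda=s(z_s-z_\lambda)+(s-\lambda)z_\lambda$ with $q_s-q_\lambda$. ∎

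*Proof of Theorem 2.1.* For each fixed $z$, $\|X^Tz\|_\infty/\sqrt{2\log p}\to\|z\|$ almost surely. Convex functions that converge on a countable dense set to a finite convex function converge locally uniformly. Thus, almost surely, for every $\eta>0$ the set $\{z:\|X^Tz\|_\infty\le\sqrt{2\log p}\}$ and the unit ball eventually satisfy the inclusions in Lemma A.1(a). So do all their dilates.

Projection onto centered balls produces exactly the fits $cy$, $0\le c\le1$. The Lasso path therefore converges to this segment in Hausdorff distance, and $L_p^*\to L_\infty$. Convergence in mean follows from $L_p^*\le\|\mu\|^2/n$. ∎

Let $\operatorname{in}(G)=\min_{\|z\|=1}\|G^Tz\|_\infty$ be the inradius of the convex hull of the vectors $\pm g_j$. Bounds of the following kind go back to Gluskin (1989).

**Lemma A.2.** *For fixed $\eta\in(0,1)$ and all sufficiently large $b$, $\Pr\{\operatorname{in}(G)<(1-\eta)b\}\le e^{-b^2}$.*

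*Proof.* On this event, some facet lies within distance $(1-\eta)b$ of the origin. Its hyperplane is determined by $n$ signed columns, and its unit normal $z$ satisfies $|\langle g_j,z\rangle|<(1-\eta)b$ for the other $m-n$ columns. A union bound and (A.1) bound the probability by
$$
(2em/n)^n\exp\big\{-(1-n/m)\,ne^{\eta b^2/2}\big\}.
$$
This is at most $e^{-b^2}$ for large $b$. ∎

### A.2 The path with superfluous predictors only

Consider the Lasso of the unit vector $e=y/\|y\|$ on $G$ alone, with $m>n\ge2$. Write a fitted vector as $ce+w$, where $w\in e^\perp\cong\mathbb R^d$. Its inner product with its residual is $c(1-c)-\|w\|^2$. This is positive except at the endpoints $0$ and $e$ of the path. In particular, $0\le c\le1$ and $\|w\|\le1/2$.

**Lemma A.3.** *If $(c,w)$ and $(\tilde c,\tilde w)$ are on the path and $0<c<1$, then*
$$
\|\tilde w-w\|\le\frac{2\|w\|}{c(1-c)-\|w\|^2}\,|\tilde c-c| .
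$$

*Proof.* Denote the fits by $f,\tilde f$ and the residuals by $r,\tilde r$. Hölder's inequality gives $\langle f,\tilde r\rangle\langle\tilde f,r\rangle\le\langle f,r\rangle\langle\tilde f,\tilde r\rangle$. With $\Delta=\tilde w-w$ and $s=\tilde c-c$, this rearranges to
$$
\langle c\Delta-sw,(1-c)\Delta+sw\rangle\le\|w\|^2\|\tilde w\|^2-\langle w,\tilde w\rangle^2\le\|w\|^2\|\Delta\|^2 .
$$
Hence
$$
\{c(1-c)-\|w\|^2\}\|\Delta\|^2\le|s|\,\|w\|\,\|\Delta\|+s^2\|w\|^2 .
$$
This proves the claim if $\|\Delta\|\ge|s|\,\|w\|$. Otherwise the claim is immediate. ∎

The path is therefore the graph of a function $w(c)$ on $[0,1]$. The law of this function is invariant under orthogonal transformations of $e^\perp$.

Write the $2m$ signed columns $\pm g_j$ as $(b+\xi_i/b)e+v_i$, with $v_i\in e^\perp$. For $u\in e^\perp$ and $\theta>0$, define
$$
M(u)=\max_i\{\xi_i-\langle u,v_i\rangle\}=\|G^T(be-u)\|_\infty-b^2,\qquad
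V(\theta)=\min_u\Big\{M(u)+\frac\theta2\|u\|^2\Big\}.
$$
Let $u_\theta$ be the minimizer, and put
$$
\kappa_\theta=1+\frac{M(u_\theta)+\theta\|u_\theta\|^2}{b^2},\qquad c_\theta=\frac{\kappa_\theta}{\kappa_\theta+\theta}.
$$

**Lemma A.4.** *The map $\theta\mapsto c_\theta$ is continuous and onto $(0,1)$, and*
$$
b\,w(c_\theta)=(1-c_\theta)u_\theta=c_\theta\,\theta u_\theta/\kappa_\theta .
$$

*Proof.* Optimality gives $\theta u_\theta=\sum_i\pi_iv_i$ for a probability vector $\pi$ supported on the indices attaining $M(u_\theta)$. The corresponding combination of signed columns is $b\kappa_\theta e+\theta u_\theta$. Multiplying it by $c_\theta/(b\kappa_\theta)$ gives the fit $c_\theta e+(1-c_\theta)u_\theta/b$, whose residual is $(1-c_\theta)(e-u_\theta/b)$. Every signed column used has maximal inner product with this residual. These are the Lasso optimality conditions.

Finally, $u_\theta$ is continuous in $\theta$, and $0<\operatorname{in}(G)\le b\kappa_\theta\le\|G^Te\|_\infty$. So $c_\theta$ tends to $1$ as $\theta\to0$ and to $0$ as $\theta\to\infty$. ∎

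**Lemma A.5.** *Let $\Lambda=\sup_{0<c<1}\|w(c)\|/\{c(1-c)\}$. For $b\ge2$, $E(\Lambda\wedge1)^4\le Cn^2/b^4$.*

*Proof.* Keep the $m$ signed columns that have positive inner product with $e$, and order them so that $\xi_1>\xi_2>\cdots$. Their components $v_j$ are independent standard normal vectors, independent of the $\xi_j$. Let $C\le x\le b$ and $J=\lceil ne^{x/2}/2\rceil$.

By (A.1) and Chebyshev's inequality, $\xi_1\le x$ and $\xi_J>-x$, except with probability $ne^{-x}+4e^{-x/2}$. Counting facets as in Lemma A.2, the convex hull of $v_1,\ldots,v_J$ contains the unit ball, except with probability $2\binom Jd\Phi(1)^{J-d}\le e^{-x}$.

On these events, $M(u)\ge\|u\|-x$ for all $u$, and $M(u_\theta)\le M(0)\le x$. Thus $\|u_\theta\|\le2x$ and $\kappa_\theta\ge1/2$ for all $\theta$. Since $-v_1\in\partial M(0)$ and $-\theta u_\theta\in\partial M(u_\theta)$, monotonicity of the subdifferential gives $\theta\|u_\theta\|\le\|v_1\|$. Lemma A.4 now yields $b\Lambda\le2x+2\|v_1\|$. Hence
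$$
\Pr(b\Lambda>4x)\le6ne^{-x/2}+\Pr(\|v_1\|>x).
$$
Integrating against $x^3\,dx$ over $x\le b/4$ completes the proof. ∎

Write $\mu/\|y\|=c_0e+a$ with $a\perp e$, so that $c^*$ is the point of $[0,1]$ nearest to $c_0$. Let $L^G$ be the optimal loss when only $G$ is used. Then
$$
n(L^G-L_\infty)=\|y\|^2\big\{D-2\langle a,w(c^*)\rangle\big\}, \tag{A.2}
$$
where
$$
D=\min_{0\le c\le1}\Big\{(c-c_0)^2-(c^*-c_0)^2-2\langle a,w(c)-w(c^*)\rangle+\|w(c)\|^2\Big\}. \tag{A.3}
$$
By symmetry, $\langle a,w(c^*)\rangle$ has mean zero given $(y,\mu)$.

If $\Lambda\le1$, Lemma A.3 shows that $w$ is $3\Lambda$-Lipschitz. Since $(c-c_0)^2-(c^*-c_0)^2\ge(c-c^*)^2$, we then have $-9\|a\|^2\Lambda^2\le D\le\Lambda^2$, and every minimizer in (A.3) is within $(1+6\|a\|)\Lambda$ of $c^*$. If $\Lambda>1$, the bound $\|w\|\le1/2$ gives $-2\|a\|\le D\le1/4$. In both cases,
$$
|D|\le9(1+\|a\|^2)(\Lambda\wedge1)^2. \tag{A.4}
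$$

### A.3 The limit at a fixed sample size

Let $\Pi$ be a Poisson process on $\mathbb R\times\mathbb R^d$ with intensity $ne^{-\xi}\phi_d(v)\,d\xi\,dv$. Such processes are the known local limits of Gaussian polytopes (Eddy and Gale, 1981; Calka and Yukich, 2015). Volume-weighted Gaussian simplices, which appear below, also describe the cells of the associated tessellation (Gusakova, Kabluchko and Thäle, 2022).

Define $M^\Pi$ and $u_\theta^\Pi$ as before, using the points of $\Pi$. For each $A>0$, the region $\mathcal R_A=\{\xi+A\|v\|>-A\}$ has finite intensity. Points outside it satisfy $\xi-\langle u,v\rangle\le-A$ whenever $\|u\|\le A$. Thus $M^\Pi$ is locally a maximum of finitely many affine functions. Put
$$
W(c)=(1-c)\,u^\Pi_{\theta},\qquad\theta=(1-c)/c .
$$

**Lemma A.6.** *Fix $c\in(0,1)$. Almost surely there is a neighborhood of $c$ on which $W$ is affine, the set of points attaining $M^\Pi(u^\Pi_\theta)$ is constant, and all their weights $\pi_i$ are positive. The number of these points is $1+K$, where $K\sim\mathrm{Binomial}(d,c)$. Moreover,*
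$$
E\|W(c)\|^2=c^2(1-c)^2Q(c),
$$
$$
E\|W'(c)\|^2=B(c):=c^2Q(c)+(1-2c)(1-c)\{Q(c)+cQ'(c)/2\}.
$$

*Proof.* Take $k+1\le n$ points $(\xi_j,v_j)$, $0\le j\le k$, with the $v_j$ affinely independent. The equations
$$
\xi_j=h+\langle u,v_j\rangle,\qquad\theta u=\sum_j\pi_jv_j,\qquad\sum_j\pi_j=1
$$
define an affine bijection $(h,\pi_1,\ldots,\pi_k)\mapsto(\xi_0,\ldots,\xi_k)$. Its Jacobian is $\theta^{-k}\Gamma(v)$, where $\Gamma(v)$ is the Gram determinant of $v_1-v_0,\ldots,v_k-v_0$, taken to be $1$ when $k=0$.

Call the set admissible if every $\pi_j>0$ and no other point has $\xi-\langle u,v\rangle>h$. An admissible set has $u=u^\Pi_\theta$, and one exists by Carathéodory's theorem. Almost surely, no such finite set has a further point on its hyperplane $\xi-\langle u,v\rangle=h$. The admissible set is therefore unique and consists of all the maximizing points.

By the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4), this set, in random order, has joint density in $(k,h,\pi,v)$ equal to
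$$
\frac{\theta^{-k}\Gamma(v)}{(k+1)!}\,\exp\big(-ne^{\|u\|^2/2-h}\big)\prod_{j=0}^k\Big\{ne^{\|u\|^2/2-h}\phi_d(v_j+u)\Big\}.
$$
Integrating the factors involving $h$ gives $k!$. Next substitute $\tilde v_j=v_j+u$. For fixed $\pi$, this linear map has determinant $(1+1/\theta)^d$ and preserves $\Gamma$. The density of $(k,\pi,\tilde v)$ is therefore
$$
\frac{c^k(1-c)^{d-k}}{k+1}\,\Gamma(\tilde v)\prod_{j=0}^k\phi_d(\tilde v_j). \tag{A.5}
$$

Let $Z$ be a $d\times k$ matrix of orthonormal contrasts of the $\tilde v_j$. Then $\Gamma=(k+1)\det Z^TZ$, and $E\det Z^TZ=d!/(d-k)!$ for standard normal $Z$. The simplex of weights has volume $1/k!$. Integrating (A.5) now gives the binomial law.

Formula (A.5) also shows that, given $K=k$, the weights, the centroid of the $\tilde v_j$, and $Z$ are independent. The weights are uniform on the simplex, so $E\sum_j\pi_j^2=2/(k+2)$. The centroid is $N(0,I_d/(k+1))$. The matrix $Z^TZ$ is Wishart with identity scale and $d+2$ degrees of freedom.

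Put $x=\sum_j\pi_j\tilde v_j=u/c$, and let $P$ project onto the column space of $Z$. It follows that
$$
E(\|x\|^2\mid K)=\frac{2(n+1)}{K+2}-\frac2{K+1},\qquad
E(\|x-Px\|^2\mid K)=\frac{n}{K+1}-1 .
$$
The binomial law gives
$$
I:=E\frac1{K+1}=\int_0^1(1-ct)^d\,dt,\qquad E\frac{n+1}{K+2}=\frac{1-(1-c)I}{c}.
$$
Since $(c^2Q)'=2c\sum_{i<d}(1-c)^i$, we obtain
$$
E\|x\|^2=\frac{2(1-I)}c=Q,\qquad E\|x-Px\|^2=nI-1=(1-c)(Q+cQ'/2). \tag{A.6}
$$

For $\tilde\theta$ near $\theta$, consider $\tilde u=Pu+(\theta/\tilde\theta)(u-Pu)$. The maximizing points remain tied at $\tilde u$, and all other points remain below them. Also, $\tilde\theta\tilde u$ stays in the relative interior of the convex hull of their $v_j$. Hence $\tilde u=u^\Pi_{\tilde\theta}$, and for $s$ near $c$,
$$
W(s)=(1-s)c\,Px+s(1-c)(x-Px).
$$
Thus $W(c)=c(1-c)x$ and $W'(c)=-cPx+(1-c)(x-Px)$. Both moment formulas follow from (A.6). ∎

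*Proof of Theorems 2.2 and 2.3.* If $\operatorname{in}(G)$ exceeds the norm of every column of $X_0$, no true predictor enters at any $\lambda>0$, and $L_p^*=L^G$. By Lemma A.2, this fails with probability at most $e^{-b^2}$ for large $p$. Both losses are at most $\|\mu\|^2/n$, so it suffices to study $L^G$.

Condition on $y$. The event $c_0\in\{0,1\}$ has probability zero. If $c_0\notin[0,1]$, then $D=0$ whenever $\Lambda\le1$ and $3\|a\|\Lambda\le|c^*-c_0|$. So $b^2D\to0$ in probability in this case.

Suppose that $0<c_0<1$, and let $\theta_0=(1-c_0)/c_0$. The points $(\xi_i,v_i)$ of the $m$ positively signed columns are independent and identically distributed, with total intensity
$$
2mb^{-1}\phi_1(b+\xi/b)\,\phi_d(v)\,1\{\xi>-b^2\}.
$$
This converges pointwise to the intensity of $\Pi$, and is at most twice that intensity when $b\ge1$. A negatively signed column lies in $\mathcal R_A$ only if $\|v_i\|>b^2/A-1$, and the probability that any does so tends to zero. By the Poisson approximation to the binomial, the points in $\mathcal R_A$ can therefore be coupled to coincide with those of $\Pi$ with probability tending to one.

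Suppose that they coincide, that $\|u^\Pi_{\theta_0}\|<A$, and that $M^\Pi(u^\Pi_{\theta_0})>-A$. The last two events have probability tending to one as $A\to\infty$. Then $M=M^\Pi$ near $u^\Pi_{\theta_0}$. By convexity, $u_\theta=u^\Pi_\theta$ on a neighborhood of $\theta_0$ determined by $\Pi$ and $A$. Lemma A.4 gives
$$
c_\theta=(1+\theta)^{-1}+O_P(b^{-2}),\qquad b\,w(c)=W(c)+O_P(b^{-2}),
$$
uniformly near $\theta_0$ and $c_0$, respectively.

By Lemma A.5, every minimizer in (A.3) is within $O_P(1/b)$ of $c_0$. With probability tending to one, it therefore uses exactly the $1+K$ columns of Lemma A.6. This proves Theorem 2.3. Substituting $c=c_0+s/b$ in (A.3) also shows that $b^2D$ converges in distribution to
$$
\min_s\{s^2-2s\langle a,W'(c_0)\rangle\}+\|W(c_0)\|^2=\|W(c_0)\|^2-\langle a,W'(c_0)\rangle^2 .
$$

By (A.4) and Lemma A.5, $b^2D$ is conditionally bounded in $L^2$, and $b^2\|y\|^2E(|D|\mid y)\le Cn(\|y\|^2+\|\mu\|^2)$. We may thus take expectations in (A.2). Rotational invariance gives
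$$
nb^2E(L_p^*-L_\infty)\to E\Big[\|y\|^2\Big\{c_0(1-c_0)H(c_0)-\frac{\|a\|^2}{d}B(c_0)\Big\};\ 0<c_0<1\Big], \tag{A.7}
$$
where $H(c)=c(1-c)Q(c)$ on $[0,1]$ and $H=0$ elsewhere.

To compare the two terms, condition on $\|\varepsilon\|$, which differs from $\|\mu\|$ almost surely. The variable $t=\langle\mu,\varepsilon\rangle$ has density proportional to $(\|\mu\|^2\|\varepsilon\|^2-t^2)^{d/2-1}$. Integration by parts gives, for Lipschitz $f$,
$$
E\big[(\|\mu\|^2\|\varepsilon\|^2-t^2)f'(t)\big]=d\,E[tf(t)].
$$
Here
$$
\frac{\partial c_0}{\partial t}=\frac{1-2c_0}{\|y\|^2},\qquad
\|\mu\|^2\|\varepsilon\|^2-t^2=\|y\|^4\|a\|^2,\qquad
t=\|y\|^2\{c_0(1-c_0)-\|a\|^2\}.
$$
Taking $f(t)=H(c_0)$ yields
$$
E\big[\|y\|^2c_0(1-c_0)H(c_0)\big]=E\Big[\|y\|^2\|a\|^2\Big\{H(c_0)+\frac{1-2c_0}{d}H'(c_0)\Big\}\Big].
$$
When $0<c_0<1$, we have $\|y\|^2\|a\|^2=nL_\infty$. Direct expansion on $(0,1)$ gives
$$
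d\,H+(1-2c)H'-B=c(1-c)\big\{(n-2)Q+(\tfrac12-c)Q'\big\}=2d\,\psi_n .
$$
The right side of (A.7) is therefore $2nE[L_\infty\psi_n(c^*)]$. Since $b^2\sim2\log p$, this proves (2.1).

If $n=2$, then $Q=1$ and $\psi_2=0$. In general, differentiating the definition of $Q$ shows that $0\le-Q'\le(n-2)Q$. Hence
$$
\psi_n(c)\ge\frac{n-2}{4(n-1)}\,c(1-c)Q(c),
$$
which is positive on $(0,1)$ for $n\ge3$. Because $\mu\neq0$, the event $\{0<c^*<1,\ L_\infty>0\}$ has positive probability. ∎

## Appendix B: Proofs for Large Samples

We first give two bounds for the last term in Lemma A.1(b).

**Lemma B.1.** *Let $q_\lambda$, $\lambda\ge0$, be a deterministic curve with $q_0=0$, $\|q_\lambda\|\le Y$, and Lipschitz constant at most $1/t$, where $t\ge1$. If $g\sim N(0,I_n)$, then*
$$
E\sup_\lambda(|\langle g,q_\lambda\rangle|-\lambda)_+^2\le12Y^2te^{-t^2/2}.
$$

*Proof.* With $f(\lambda)=(|\langle g,q_\lambda\rangle|-\lambda)_+$, we have
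$$
\sup f^2\le2\int_0^\infty f(\lambda)\big(|\langle g,q'_\lambda\rangle|+1\big)\,d\lambda .
$$
When $q_\lambda\ne0$, put $Z=\langle g,q_\lambda\rangle/\|q_\lambda\|$ and $s=\lambda/\|q_\lambda\|\ge\max(t,\lambda/Y)$. Conditioning on $Z$ bounds the mean of the integrand by
$$
Y\,E[(|Z|-s)_+(|Z|+2)]\le6Y\bar\Phi(s)\le3Ye^{-s^2/2}.
$$
Integrating over $\lambda$ gives the result. ∎

The next proof is the block argument of Candès, Romberg and Tao (2006). It uses the fact that the singular values of an $n\times k$ standard normal matrix, $k\le n$, lie within $\sqrt k+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001).

**Lemma B.2.** *Let $n,t\to\infty$ with $\log_+(p/n)=O(t^2)$. Eventually, with probability at least $1-e^{-t^2}$,*
$$
\sqrt n\,\|\beta\|\le2\|X\beta\|+4t^2\|\beta\|_1\qquad\text{for all }\beta .
$$

*Proof.* The claim is trivial if $t^4\ge n$. Otherwise let $k=\lceil n/t^4\rceil$. There are $e^{o(n)}$ sets of at most $k$ columns. So, except with probability $e^{-\delta n}\le e^{-t^2}$, all the corresponding submatrices have singular values in $[\sqrt n/2,3\sqrt n/2]$.

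Split $\beta$ into blocks of $k$ coordinates in decreasing order of magnitude. The norms of all blocks after the first sum to at most $\|\beta\|_1/\sqrt k$. The first block therefore has norm at most $2\|X\beta\|/\sqrt n+3\|\beta\|_1/\sqrt k$. ∎

Suppose that $p_0\le n$ and $p/n\to\infty$. Since $\|\hat\beta_\lambda\|_1\le\|y\|/\operatorname{in}(G)$, Lemmas A.2 and B.2 give
$$
\Pr\Big(\sup_{\lambda>0}\|\hat\beta_\lambda\|>10b\|y\|/\sqrt n\Big)\le2e^{-b^2}. \tag{B.1}
$$

*Proof of Theorem 3.1.* The bound $L_p^*\le\|\mu\|^2/n$ gives uniform integrability. By passing to subsequences, it suffices to prove convergence in probability when $p/n$ is bounded and when $p/n\to\infty$.

Use a superscript $0$ for the Lasso on $X_0$ alone. Its coefficient vector $\hat\beta^0_\lambda$ is obtained by soft thresholding, at level $\lambda/n$, the vector
$$
\beta_0+(I-X_0^TX_0/n)(\hat\beta^0_\lambda-\beta_0)+X_0^T\varepsilon/n .
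$$
Since $p_0=o(n)$, we have $\|I-X_0^TX_0/n\|_{\rm op}=o_P(1)$, $\|X_0^T\varepsilon\|/n=o_P(1)$, and $\sup_\lambda\|\hat\beta^0_\lambda\|=O_P(1)$. Soft thresholding is nonexpansive. Thus, uniformly in $\lambda$,
$$
\frac{\|\hat\mu^0_\lambda-\mu\|^2}n=F(\lambda/n)+o_P(1),\qquad\frac{\langle\hat\mu^0_\lambda-\mu,\varepsilon\rangle}n=o_P(1), \tag{B.2}
$$
where $F(s)=\sum_j\min(\beta_j^2,s^2)=\min_k(T_k+ks^2)$.

**Case 1: $p/n$ is bounded.** Choose $t\to\infty$ with $t^2p_0/n\to0$, and set $\lambda=t\|y\|$. Then $F(\lambda/n)=o_P(1)$. Also $\|\hat\beta_\lambda\|_1\le\|y\|/t$, so Lemma B.2 gives $\|\hat\beta_\lambda\|=O_P(t)$.

Given $(X_0,y)$, the mean of $\|(|G^Tr^0_\lambda|-\lambda)_+\|^2$ is at most $m\|y\|^2e^{-t^2/2}$. Lemma A.1(b), with $\eta=0$, gives $\|r_\lambda-r^0_\lambda\|^2=o_P(n)$. Hence $L_p^*=o_P(1)$. Taking $k=p_0$ in (3.1) shows that the asserted approximation also tends to zero.

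**Case 2: $p/n\to\infty$.** Let $\tilde r_\lambda$ be the projection of $y$ onto
$$
\{r:\|X_0^Tr\|_\infty\le\lambda,\ \|r\|\le\lambda/b\}.
$$
This curve is independent of $G$ and is $(1/b)$-Lipschitz by Lemma A.1(c). Fix $\eta\in(0,1/2)$. By Lemma A.2, with probability tending to one, $(1-\eta)r_\lambda$ belongs to the displayed set for every $\lambda$.

Apply Lemma B.1 with $t=b/(1-\eta)$, and use $m\le Cnbe^{b^2/2}$. This gives
$$
E\Big[\sup_\lambda\big\|\big((1-\eta)|X^T\tilde r_\lambda|-\lambda\big)_+\big\|^2\ \Big|\ X_0,y\Big]\le Cn\|y\|^2b^2e^{-\eta b^2}.
$$
Lemma A.1(b) and (B.1) yield $\sup_\lambda\|r_\lambda-\tilde r_\lambda\|^2\le\{2\eta+o_P(1)\}\|y\|^2$. Since $\eta$ is arbitrary, we may compute the optimal loss from $\tilde r_\lambda$.

The ratio $\|r^0_\lambda\|/\lambda$ is continuous and nonincreasing, with limits $\infty$ and $0$. Choose $\lambda_b$ at which it equals $1/b$; this is the square-root Lasso point. Then
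$$
\tilde r_\lambda=r^0_\lambda\quad(\lambda\ge\lambda_b),\qquad \tilde r_\lambda=s\,r^0_{\lambda_b}\quad(s=\lambda/\lambda_b\le1).
$$
The second formula holds because $y-sr^0_{\lambda_b}=\hat\mu^0_{\lambda_b}+(1-s)r^0_{\lambda_b}$ is a sum of outward normals to the two constraints at $sr^0_{\lambda_b}$.

Let $S=\sigma^2+F(\lambda_b/n)\in[\sigma^2,\tau^2]$. By (B.2), up to a uniform $o_P(1)$ error, the loss is at least $S-\sigma^2$ for $\lambda\ge\lambda_b$. For $\lambda\le\lambda_b$ it equals $s^2(S-\sigma^2)+(1-s)^2\sigma^2$. Minimizing over $s$ gives
$$
L_p^*=\sigma^2-\sigma^4/S+o_P(1).
$$

The definition of $\lambda_b$ and (B.2) give $(\lambda_b/n)^2=(b^2/n)S\{1+o_P(1)\}$. Substituting in $F$,
$$
\min_k\{T_k+\sigma^2-S(1-kb^2/n)\}=o_P(1).
$$
This remains true after multiplying the $k$th term by $\sigma^4/\{S(T_k+\sigma^2)\}$, which lies in $[\sigma^4/\tau^4,1]$. The resulting statement is $\sigma^2-\sigma^4/S=\ell(b^2/(2n))+o_P(1)$. Finally, $\ell$ is bounded, nonnegative and concave, so $b^2/2$ may be replaced by the equivalent sequence $\log(p/n)$. ∎

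For Theorem 3.2 we use the convex Gaussian min-max theorem (Thrampoulidis, Oymak and Hassibi, 2015, Theorem 3). Let $u$ and $\pi$ range over compact convex sets. Let $\chi(u,\pi)$ be continuous, convex in $u$ and concave in $\pi$. For a matrix $A$ and vectors $z,g$ with independent standard normal entries, put
$$
U=\min_u\max_\pi\{\pi^TAu+\chi(u,\pi)\},\qquad
\tilde U=\min_u\max_\pi\{\|u\|z^T\pi+\|\pi\|g^Tu+\chi(u,\pi)\}.
$$
Then $\Pr(|U-x|>s)\le2\Pr(|\tilde U-x|\ge s)$ for all real $x$ and $s>0$.

**Lemma B.3.** *Let $n,b\to\infty$. For each fixed $\theta>0$,*
$$
V(\theta)\to1+\log(1+\theta),\qquad\|u_\theta\|^2\to\frac2{1+\theta}
$$
*in probability. Every fixed moment of these two variables stays bounded.*

*Proof.* Condition on $h=G^Te$, and write $M(u)=\max_{\|\pi\|_1\le1}\pi^T(bh-G^Tu)-b^2$. On $e^\perp$, the map $-G^T$ is a standard normal matrix independent of $h$. Apply the comparison theorem with $u$ restricted to a ball, and let the radius increase to infinity. Both objectives are coercive in $u$, so both values are eventually constant. In the auxiliary problem, the direction $-g$ is optimal for $u$. It therefore suffices to prove the claims about $V(\theta)$ for
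$$
\tilde V=\min_{t\ge0}\{\zeta(t)+\theta t^2/2\},\qquad
\zeta(t)=\max_{\|\pi\|_1\le1}\{\pi^T(bh+tz)-t\|g\|\|\pi\|\}-b^2,
$$
where $z\in\mathbb R^m$ and $g\in\mathbb R^d$ are independent and standard normal.

The function $\zeta$ is convex. By the minimax theorem, $\zeta(t)+b^2$ is the $\ell_\infty$ distance from $bh+tz$ to the centered Euclidean ball of radius $t\|g\|$. Fix $t>0$ and put $Y_j=|bh_j+tz_j|-b^2$. For $x\ge-b^2$,
$$
\zeta(t)\le x\iff \sum_j(Y_j-x)_+^2\le t^2\|g\|^2. \tag{B.3}
$$

We have $m\Pr(Y_j>x)=\nu(x_b)$, where
$$
x_b=\frac{b^2+x}{\sqrt{1+t^2/b^2}}-b^2\to x-\frac{t^2}2 .
$$
Also $x_b\le x$, and $x_b\ge(x-t^2)/2$ when $x\ge0$ and $b\ge t$. By (A.1) and dominated convergence, the sum in (B.3) has mean $\{2e^{t^2/2-x}+o(1)\}n$ and variance $O(n)$. Consequently,
$$
\zeta(t)\to t^2/2+\log(2/t^2)
$$
in probability. After adding $\theta t^2/2$, the limit has a unique interior minimum, at $t^2=2/(1+\theta)$. Convexity gives $\tilde V\to1+\log(1+\theta)$ in probability.

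We next bound the tails. For $x\ge0$, (B.3), Markov's inequality and $E\|g\|^{-2}=1/(d-2)$ give $\Pr\{\zeta(t)>x\}\le Ce^{-x/2}$. The event $\zeta(t)\le-x-1$ requires both $x+1\le b^2$ and $\#\{j:Y_j>-x\}\le t^2\|g\|^2$. This count is binomial with mean at least $ne^{x/2}$. By Chebyshev's and Markov's inequalities, the event has probability at most $Ce^{-x/2}$. Hence all moments of $\zeta(t)$ stay bounded.

With $Z=|\zeta(1)-\zeta(2)|+|\zeta(3)-\zeta(2)|$, convexity gives
$$
\zeta(2)-2Z-Z^2/(2\theta)\le\tilde V\le\zeta(2)+2\theta .
$$
So all moments of $\tilde V$, and hence of $V(\theta)$, stay bounded.

Finally, $V$ is concave in $\theta$ with supergradient $\|u_\theta\|^2/2$. Convergence to a differentiable limit implies convergence of these supergradients. The inequality $\|u_\theta\|^2\le4\{V(\theta)-V(\theta/2)\}/\theta$ gives the remaining moment bounds. ∎

**Lemma B.4.** *Let $n,b\to\infty$. Let $c_0$ and $a$ be deterministic, with $c_0\to c\in(0,1)$ and $\|a\|\le1$. Then both $b^2\|w(c_0)\|^2$ and $b^2D$ converge to $2c(1-c)^2$ in $L^1$.*

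*Proof.* Put $\omega=\|w(c_0)\|$, and choose $\theta_1<(1-c)/c<\theta_2$. We have $\kappa_\theta=1+\{V(\theta)+\theta\|u_\theta\|^2/2\}/b^2$. So Lemma B.3 gives $c_{\theta_2}<c_0<c_{\theta_1}$, except with probability $O(b^{-4})$.

On this event, $c_0=c_\theta$ for some $\theta\in(\theta_1,\theta_2)$. Since $\|u_\theta\|$ is nonincreasing, Lemma A.4 gives
$$
\|u_{\theta_2}\|\le\frac{b\omega}{1-c_0}\le\|u_{\theta_1}\| .
$$
Off the event, $b^2\omega^2\le b^2$. Letting $\theta_1$ and $\theta_2$ approach $(1-c)/c$ proves the first claim. By uniform integrability, it also follows that $b^2E\omega^3\to0$.

Suppose that $\omega\le\delta$, where $\delta$ is small enough in terms of $c$. Lemma A.3 gives $\|w(s)-w(c_0)\|\le C\omega|s-c_0|$ for all $s$. Since $D\le\omega^2$, every minimizer in (A.3) lies in $\mathcal J=[c_0-C\omega,c_0+C\omega]$. A second application of Lemma A.3 shows that $w$ is $C\omega$-Lipschitz on $\mathcal J$. Therefore
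$$
0\le\omega^2-D\le2\int_{\mathcal J}|\langle a,w'(s)\rangle|\,ds+C\omega^3 .
$$
Orthogonal transformations of $e^\perp$ preserve $\omega$, $\mathcal J$ and $\|w'\|$. Averaging over them bounds the integral by $C\omega^2/\sqrt d$.

If $\omega>\delta$, then $|\omega^2-D|\le3\le C\omega^3$. Altogether,
$$
b^2E|\omega^2-D|\le Cb^2E(\omega^2/\sqrt d+\omega^3)\to0 .\qquad∎
$$

*Proof of Theorem 3.2.* We first show that the true predictors can be removed. By (3.2), there is $\eta\in(0,1/4)$ such that $\sqrt n\rho\le(1-3\eta)b$ for large $n$. Let $\mathcal F$ be the event
$$
\operatorname{in}(G)\ge(1-\eta)b,\qquad\rho\|y\|/\tau\le(1-2\eta)b .
$$
Since $y/\tau$ is standard normal and $\rho\le1$, Gaussian concentration and Lemma A.2 give $\Pr(\mathcal F^c)\le2e^{-\eta^2b^2/2}$.

Let $r^G_\lambda$ be the residual from the Lasso of $y$ on $G$. Each true predictor can be written as
$$
x_j=\beta_jy/\tau^2+\tilde x_j,\qquad\tilde x_j\sim N\big(0,(1-\beta_j^2/\tau^2)I_n\big),
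$$
where $\tilde x_j$ is independent of $(y,G)$. On $\mathcal F$ we have $\|r^G_\lambda\|\le\lambda/\{(1-\eta)b\}$, so
$$
\big(|\langle x_j,r^G_\lambda\rangle|-\lambda\big)_+\le\big(|\langle\tilde x_j,r^G_\lambda\rangle|-\eta\lambda\big)_+ .
$$
Apply Lemma B.1 to the curve $r^G_{\lambda/\eta}$ with $t=\eta b/2$, and sum over the $p_0\le n$ true predictors. On $\mathcal F$ this gives
$$
E\Big[\sup_\lambda\big\|(|X^Tr^G_\lambda|-\lambda)_+\big\|^2\ \Big|\ y,G\Big]\le Cn\|y\|^2e^{-\delta b^2}.
$$

Now use (B.1) and Lemma A.1(b), with zero in place of $\eta$. On the exceptional events, use $\|r_\lambda-r^G_\lambda\|\le2\|y\|$. We obtain
$$
E\sup_\lambda\frac{\|r_\lambda-r^G_\lambda\|^4}{\|y\|^4}\le Ce^{-\delta b^2}.
$$
Since $n|L_p^*-L^G|\le2(\|\mu\|+\|y\|)\sup_\lambda\|r_\lambda-r^G_\lambda\|$, Hölder's inequality gives $E|L_p^*-L^G|=o(b^{-2})$.

It remains to evaluate (A.2). In probability,
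$$
c_0\to R^2,\qquad\|a\|^2\to R^2(1-R^2),\qquad\|y\|^2/n\to\tau^2 .
$$
Let $\mathcal E$ be the event that $R^2/2\le c_0\le(1+R^2)/2$, $\|a\|\le1$ and $\|y\|^2\le2n\tau^2$. Chi-squared tail bounds give $\Pr(\mathcal E^c)\le Ce^{-\delta n}$.

Lemma B.4 holds along arbitrary convergent sequences, so it applies uniformly on $\mathcal E$, conditionally on $(y,\mu)$. On the complement, (A.4) and Lemma A.5 give
$$
\frac{b^2}nE\big[\|y\|^2|D|;\mathcal E^c\big]\le C\,E\big[\|y\|^2+\|\mu\|^2;\mathcal E^c\big]\to0 .
$$
Hence, in $L^1$,
$$
\frac{b^2\|y\|^2D}n\to2\tau^2R^2(1-R^2)^2=2\sigma^2R^2(1-R^2).
$$
The linear term in (A.2) has mean zero, and $b^2\sim2\log(p/n)$. This proves the first assertion.

By rotational invariance, the conditional second moment of $\langle a,w(c^*)\rangle$ is $\|a\|^2E\|w(c^*)\|^2/d$. Using Lemma B.4 on $\mathcal E$ and Lemma A.5 on $\mathcal E^c$,
$$
\frac{b^2}nE\big[\|y\|^2|\langle a,w(c^*)\rangle|\big]=O(b/\sqrt n).
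$$
This tends to zero when $\log p=o(n)$, which proves the second assertion. ∎

*Proof of Corollary 3.3.* Note that $n\rho^2\ge nR^2/p_0\to\infty$. Fix $\eta\in(0,1)$, and choose $p_1$ with $\log(p_1/n)\sim(1+\eta/2)n\rho^2/2$. Theorem 3.2 gives $EL^*_{p_1}>EL_\infty$ for large $n$. By Theorem 2.1 and dominated convergence over $X_0$, a maximizer then exists.

Theorem 3.2 holds along every admissible sequence. So, for large $n$, $EL_p^*<EL^*_{p_1}$ for all $p$ with $\log(p/n)\ge(1+\eta)n\rho^2/2$.

Let $k$ be the number of coefficients of largest absolute value, and let $s=k\rho^2\tau^2$ be their sum of squares. For $\alpha\le(1-\eta)\rho^2/2$, the $k$th term in (3.1) gives
$$
\ell(\alpha)\le\sigma^2-\sigma^4\,\frac{1-(1-\eta)s/\tau^2}{\tau^2-s}\le\sigma^2R^2-\frac{\eta s\sigma^4}{\tau^4}.
$$
Since $s$ is bounded away from zero, Theorem 3.1 shows that, for large $n$, $EL_p^*<EL_\infty$ whenever $\log(p/n)\le(1-\eta)n\rho^2/2$. Every maximizer lies between these two ranges, and $\eta$ is arbitrary. ∎

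*Proof of Corollary 3.4.* For fixed $\gamma$, replacing $\sigma^2R^2$ by $EL_\infty$ in the difference $EL^*_{\lfloor\gamma n\rfloor}-\sigma^2R^2$ does not change the inner limit superior. If the first assertion failed, there would thus be sequences $\gamma_i,n_i\to\infty$ that violate Theorem 3.2. Condition (3.2) holds along them because $n\rho^2$ is bounded.

For the second assertion, take $\gamma_1$ sufficiently large and $\gamma_2=\gamma_1^2$. Comparison with least squares on the true predictors gives $EL^*_{p_0}\le\sigma^2p_0/n$, which is eventually below $\sigma^2R^2$. ∎
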